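# Sampling-Based Motion Planning with Linear Affine Drift: the Worst-Case Sample Complexity of Random Roadmaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmerling, Janson and Pavone introduced the planners DFMT\* and DPRM\* for controllable linear affine systems with unconstrained controls and a time/energy cost. With $N$ independent uniform samples, their analysis traces each fixed trajectory at resolution $(\log N/N)^{1/\tilde D}$. Here $\tilde D=(n+D)/2$, where $n$ is the state dimension and $D$ is the sum of the squared controllability indices. We ask how many samples are needed in the worst case over problems that have a solution of bounded cost and clearance $\delta$. We assume at least two independent inputs, $D\ge n+4$, and a compact state space with an interior equilibrium. When all indices above 1 are equal, we determine the answer for DPRM\* at every connection radius, up to a logarithmic factor. When they differ by at most 2, we do so at the best radius. For the three-dimensional double integrator $\tilde D=9$. Up to logarithms, no radius gets below $\delta^{-9.5}$ samples, DPRM\* with radius $\sqrt\delta$ attains this bound, and the originally prescribed radius needs $\delta^{-49.5}$.

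## I. Introduction

A basic question about a sampling-based planner is how many samples it needs to find a solution that keeps a distance $\delta$ from the obstacles. For geometric planning in dimension $n$, $O(\delta^{-n}\log(1/\delta))$ random samples suffice for paths of bounded length [2]. Lower bounds [3] and the critical connection radius [4] are also known.

For systems with drift, the standard model is the linear quadratic differential motion planning problem (LQDMP) [1], [5]. Schmerling, Janson and Pavone [1] connect two samples when the optimal steering cost between them is below

$$r_N=\gamma\,(\log N/N)^{1/\tilde D},\tag{1}$$

where $\gamma$ is a tunable constant. Their *probabilistic exhaustivity* theorem states that any fixed trajectory is eventually traced to within $O(r_N)$. This suggests that about $\delta^{-\tilde D}$ samples resolve clearance $\delta$. Their analysis has been extended to deterministic samples [6] and to differentially flat systems [7]. Finite-sample bounds are also known for forward propagation with bounded inputs [8]. To our knowledge, none of this work determines the worst-case sample complexity of an LQDMP roadmap.

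*Statement of Contributions*: Under the assumptions in the abstract, we prove lower and upper bounds at every radius $r\in(0,\infty]$. Let $\nu$ be the largest controllability index and $\underline\nu$ the smallest one above 1. Up to logarithmic factors, the bounds have three consequences.

First, if $\nu=\underline\nu$, the worst-case sample complexity of DPRM\* is

$$\max\left\{r^{-\tilde D},\ \ \min\{r,\sqrt\delta\}^{-(\tilde D+1-\nu)}\,\delta^{-(D-1)/2}\right\}.$$

Second, if $\nu\le\underline\nu+2$, the radius $\sqrt\delta$ is optimal and needs $\delta^{-\alpha}$ samples. Third, the radius (1) needs at least $\delta^{-\beta}$ samples, and this is sharp for both planners if $\nu=\underline\nu$ and $\gamma$ is large. The exponents are

$$\alpha=\frac{n+3D-2\underline\nu}{4},\qquad \beta=\frac{\tilde D\,(D-1)}{2(\nu-1)}.$$

| System | Indices | $\tilde D$ | Best radius | Radius (1) |
|---|---|---|---|---|
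| Planar double integrator | 2, 2 | 6 | 6 | 21 |
| Spatial double integrator | 2, 2, 2 | 9 | 9.5 | 49.5 |
| Spatial triple integrator | 3, 3, 3 | 18 | 21 | 117 |
| Quadrotor linearized at hover | 4, 4, 2, 2 | 26 | 32 | at least 169 |

The lower bounds concern finding any solution, whatever its cost. They come from brief, forceful maneuvers. Bounded energy can change a velocity by $\sqrt\delta$ in time $\delta$, and obstacles can impose this deadline on a moving robot. The roadmap must then use many edges of very short duration, which are scarce. For the upper bound, we show that any more abrupt maneuver can be slowed down without losing clearance.

Several tools are borrowed. Reachable sets were described as boxes swept along the drift by Prandi [9] and by Jean and Prandi [10], for a different class of systems. Counting chains of random points is familiar from "connect-the-dots" problems [11]. The transfer from roadmaps to DFMT\* follows [12].

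*Organization*: Section II formulates the problem and Section III collects local estimates. Section IV proves the lower bounds. Section V proves an exhaustivity theorem whose constants do not depend on the trajectory. Section VI derives the sample complexities, and Section VII discusses what remains open.

## II. Problem Formulation

The system $\Sigma=(A,B,\mathbf c,R)$ and the cost of a trajectory $\pi$ are given by

$$\dot x=Ax+Bu+\mathbf c,\qquad c[\pi]=\int_0^T\left(1+u^{\mathsf T}Ru\right)dt,$$

with $x\in\mathbb R^n$ and unconstrained $u\in\mathbb R^m$. For controllability indices $\nu_1,\dots,\nu_m$, put

$$D=\sum_k\nu_k^2,\qquad S=\sum_k\binom{\nu_k}{2}=\frac{D-n}{2},\qquad \tilde D=n+S.$$

*Assumptions on system*: The pair $(A,B)$ is controllable, $B$ has rank $m\ge2$, $R$ is positive definite, and $D\ge n+4$. The last condition excludes only the index lists $(1,\dots,1)$ and $(2,1,\dots,1)$. It implies $S\ge\underline\nu$, and hence $\alpha=\tilde D+(S-\underline\nu)/2\ge\tilde D$.

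*Assumptions on problem parameters*: We fix a cost budget $\Lambda>0$ and a compact state space $\mathcal M$. The interior of $\mathcal M$ contains an equilibrium, meaning a state with $Ax+\mathbf c\in\operatorname{range}B$. Both sets of assumptions hold throughout.

We use Brunovský coordinates [13] centered at this equilibrium:

$$\dot x_{k,1}=w_k,\qquad \dot x_{k,j}=x_{k,j-1}\quad(2\le j\le\nu_k).$$

Here $u=Lw+\phi(x)$, with $L$ invertible and $\phi$ affine. Distances are measured in the sup norm $|\cdot|$ of these coordinates, which changes clearances only by a constant factor. On bounded sets of states, the running cost $F(x,w)=1+u^{\mathsf T}Ru$ satisfies

$$F(x,w)\asymp1+|w|^2.\tag{2}$$

A problem consists of a closed free space $\mathcal M_{\rm free}\subset\mathcal M$, a start $x_{\rm init}$, and an open goal $\mathcal M_{\rm goal}$. A *$\delta$-clear solution* is a trajectory from $x_{\rm init}$ whose $\delta$-neighborhood lies in $\mathcal M_{\rm free}$ and whose endpoint has its $\delta$-ball in $\mathcal M_{\rm goal}$. Let $\mathcal P_\delta$ be the class of problems that have a $\delta$-clear solution of cost at most $\Lambda$.

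Let $\pi^*[y,y']$ be an optimal trajectory from $y$ to $y'$, with free duration and ignoring obstacles. Let $c^*[y,y']$ be its cost. The vertices of the *roadmap* are $x_{\rm init}$ and $N$ independent uniform samples of $\mathcal M_{\rm free}$. There is an edge from $y$ to $y'$ if $c^*[y,y']<r$ and $\pi^*[y,y']$ is collision-free. DPRM\* returns a cheapest roadmap path to the goal, and DFMT\* searches a subtree of the roadmap.

> **Sample complexity problem**: Determine $N^*(\delta,r)$, the least $N$ such that, for each problem in $\mathcal P_\delta$, the roadmap contains a path from $x_{\rm init}$ to the goal with probability at least $1/2$.

Our bounds are stated in terms of $\rho=\min\{r,\sqrt\delta\}$, $b=\min\{r,\delta\}$, and

$$\Psi=\rho^{\tilde D+1-\underline\nu}\delta^{(D-1)/2},\qquad \Psi^+=\Psi\max\{1,\delta\rho^{\underline\nu-\nu}\},\qquad \theta=\min\{r^{\tilde D},\Psi\}.$$

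The letters $C$ and $\kappa$ denote large and small positive constants, which may change from line to line. They depend only on $\Sigma,\mathcal M,\Lambda$ and on any subscripts. We assume that $\delta<1$ is below such a constant, so that $\Psi\le\delta^\alpha\le\delta^{\tilde D}$. Lebesgue measure is denoted by $\mu$.

## III. Optimal Control in the Absence of Obstacles

### A. Small-Time Reachable Sets

Write $v=(x_{1,1},\dots,x_{m,1})$ for the directly actuated coordinates. The *swing* of a trajectory is $\max_t|v[t]-v[0]|$. Write the dynamics with $w=0$ as $\dot x=Jx$, and define

$$s(x)=|Jx|=\max_{k,\ j<\nu_k}|x_{k,j}|,\qquad s_h(x)=\max_{k,\ j<\nu_k}|x_{k,j}|\,h^{1-j}.$$

We use the boxes and swept boxes

$$\operatorname{Box}(a,h)=\{z:|z_{k,j}|\le ah^{j-1}\text{ for all }k,j\},$$

$$W_\iota(x,a,h)=\bigcup_{\iota h\le t\le(\iota+1)h}\left(e^{Jt}x+\operatorname{Box}(a,h)\right),\qquad\iota\in\{0,1\}.$$

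**Lemma III.1 (Excursion Bound).** *A trajectory that starts in $\mathcal M$ and has duration $H$ and cost $e\le1$ stays within $C\sqrt{eH}\le Ce$ of its start.*

*Proof.* Variation of constants bounds the displacement by $C(H+\int|u|\,dt)$. Apply the Cauchy–Schwarz inequality and $H\le e$. ∎

**Lemma III.2 (Fixed-Time Boxes).** *(a) A trajectory of swing at most $a$ satisfies $x[t]\in e^{Jt}x[0]+\operatorname{Box}(a,t)$.*

*(b) If $z\in\operatorname{Box}(a,h)$, one can steer from $0$ to $z$, and from $z$ to $0$, in time $h$, with $|w|\le Ca/h$ and without leaving $\operatorname{Box}(Ca,h)$.*

*Proof.* Part (a) follows by repeated integration. The substitution

$$x_{k,j}\mapsto x_{k,j}/(ah^{j-1}),\qquad t\mapsto t/h,\qquad w\mapsto hw/a\tag{3}$$

preserves the dynamics. It reduces (b) to the case $a=h=1$, which follows from controllability. ∎

**Lemma III.3 (Swept Volume).** *For $\iota\in\{0,1\}$, $\ \mu[W_\iota(x,a,h)]\asymp a^{n-1}h^S(a+s_h(x))$.*

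*Proof.* By (3), we may take $a=h=1$. On $[\iota,\iota+1]$ the curve $e^{Jt}x$ has length at most $Cs(x)$. Hence $C(1+s(x))$ cubes of side 4 cover the set.

The diameter of the curve is a seminorm in $x$ with kernel $\ker J$, so it is at least $\kappa s(x)$. Some coordinate therefore ranges over an interval of length at least $2+\kappa s(x)$ on $W_\iota$. Every corresponding slice contains an $(n-1)$-dimensional cube of side 2. ∎

### B. Optimal Connections

**Lemma III.4 (Locality).** *Suppose that some trajectory from $y\in\mathcal M$ to $y'\ne y$ has duration $H\le a$, swing at most $a\le1$, and cost at most $\kappa s(y)$. Then $\pi^*[y,y']$ stays within $Ca$ of $y$.*

*Proof.* By Lemma III.1, both trajectories stay within $s(y)/2$ of $y$. Choose $k$ and $j<\nu_k$ with $|y_{k,j}|=s(y)$. Along both trajectories, $x_{k,j+1}$ is monotone with speed in $[s(y)/2,\,3s(y)/2]$. Its total change is the same along both, so the optimal duration satisfies $\tau^*\le3H$.

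Lemma III.2 and (2) give $c^*[y,y']\le C(H+a^2/H)\le Ca^2/H$. Thus $c^*\tau^*\le Ca^2$, and Lemma III.1 applies. ∎

**Remark III.5 (Cost versus Time).** Lemma IV.3 of [1] asserts that $\tau^*\ge c^*/3$ whenever $c^*$ is small. This is false in general. For the double integrator with $R=I$, start at unit speed and apply a constant acceleration of size $U$ for a short time $H$. The preceding proof gives $\tau^*\le3H$, and Cauchy–Schwarz gives $c^*\ge(UH)^2/\tau^*$. Hence $\tau^*/c^*\le9/U^2$, although $c^*\to0$ as $H\to0$. Our lower bounds force the roadmap to use such edges. Our upper bound does not use that lemma or its consequences.

**Lemma III.6 (Bounded Oscillation).** *Let $f$ be an affine function of the state along an optimal connection. On any time interval of length at most $\kappa$, either $f$ vanishes identically or it has at most $2n$ zeros.*

*Proof.* We use the classical argument of de la Vallée Poussin. The optimal control is $u=R^{-1}B^{\mathsf T}p$, where $\dot p=-A^{\mathsf T}p$ [1, Sec. III]. Thus $(x,p,1)$ solves a fixed linear system, and the Cayley–Hamilton theorem gives $|f^{(2n+1)}|\le C\max_{j\le2n}|f^{(j)}|$.

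Suppose that $f$ has $2n+1$ zeros in the interval. By Rolle's theorem, each $f^{(j)}$ with $j\le2n$ has a zero there, so $\|f^{(j)}\|_\infty\le\kappa\|f^{(2n+1)}\|_\infty$. If $C\kappa<1$, all these norms vanish. ∎

## IV. Lower Bounds

We first show that a roadmap is unlikely to contain many consecutive short edges.

**Lemma IV.1 (Scarcity of Short Edges).** *Let $q\ge1$ be an integer, $h>0$, $0<a\le\Gamma$, and $y_0=x_{\rm init}$. Consider the event that there are distinct samples $y_1,\dots,y_q$, and trajectories from $y_{i-1}$ to $y_i$ of duration $h_i>0$ and swing at most $a\lceil h_i/h\rceil$, such that*

$$\sum_ih_i\le qh\qquad\text{and}\qquad s_h(y_{i-1})\le\Gamma\ \text{ for all }i.$$

*Its probability is at most $\left(CNa^{n-1}h^S\Gamma/\mu[\mathcal M_{\rm free}]\right)^q$.*

*Proof.* The positive integers $\ell_i=\lceil h_i/h\rceil$ sum to at most $2q$. There are at most $4^q$ such sequences, and each has $\prod_i\ell_i\le2^q$.

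By Lemma III.2(a), $y_i\in W_0(y_{i-1},\ell_ia,\ell_ih)$. When $s_h(y_{i-1})\le\Gamma$, Lemma III.3 bounds the volume of this set by $C\ell_i^{\tilde D}a^{n-1}h^S\Gamma$. For a fixed tuple of distinct samples, reveal them in order and multiply the conditional probabilities. Then sum over the sequences $(\ell_i)$ and the at most $N^q$ tuples. ∎

**Theorem IV.2 (Lower Bound at Every Radius).** *(a) There is a problem in $\mathcal P_\delta$ such that, for every $r\in(0,\infty]$ and every $N\le\kappa/\Psi^+$, the roadmap reaches the goal with probability at most $\exp(-\kappa/\rho)$.*

*(b) There is a problem in $\mathcal P_\delta$ for which this probability is at most $CNr^{\tilde D}$.*

*Proof.* **The problem in (a).** Number the chains so that $\nu_1=\underline\nu$. Fix a small constant $v_0\le1/8$ with $[-5v_0,5v_0]^n\subset\mathcal M$. Let $x_{\rm init}$ have $v_1=v_0$ and all other coordinates zero. Put

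$$\Delta=\sqrt{v_0\delta},\qquad Z(\xi)=\operatorname{dist}(\xi,12\delta\mathbb Z).$$

Define a reference trajectory on $[0,\delta+v_0]$ by

$$\dot v_1=\begin{cases}\Delta/\delta,&t\le\delta,\\1,&t>\delta,\end{cases}\qquad v_2=Z(v_1-v_0),\qquad v_k=0\quad(k\ge3).$$

It stays in $[-3v_0,3v_0]^n$ and has $\int(1+|w|^2)\,dt\le4v_0$. By (2), its cost is at most $\Lambda$ if $v_0$ is small.

Let $\mathcal M_{\rm free}$ be the union of the closed $\delta$-neighborhood of the reference, which we call the tunnel, and the chamber

$$\{x\in[-5v_0,5v_0]^n:\ v_1\ge v_0+\Delta\}.$$

Let the goal be the open Euclidean ball of radius $v_0/2$ about the endpoint of the reference. It lies inside the chamber. This problem is in $\mathcal P_\delta$, and $\mu[\mathcal M_{\rm free}]\ge\kappa$.

**The deadline.** Suppose that the roadmap reaches the goal, and take a simple path that does so. Let $t_*$ be the first time at which $v_1=v_0+\Delta$. On $[0,t_*]$, each state of the path is within $\delta$ of a reference state with $v_1\le v_0+\Delta+\delta$. Such reference states occur by time $2\delta$ and have $x_{1,2}\le\delta$. The path therefore satisfies

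$$v_0/2\le v_1\le1,\qquad x_{1,2}\le2\delta,\qquad|v_2-Z(v_1-v_0)|\le2\delta,\qquad|v_k|\le7\delta\ \ (k\ge2).\tag{4}$$

Since $\dot x_{1,2}=v_1$, it follows that $t_*\le T:=4\delta/v_0$.

**The number of edges.** The vertices divide $[0,t_*]$ into $K$ arcs, of durations $h_1,\dots,h_K$. All but possibly the last are complete edges. Their swings sum to at least $\Delta$.

If $r\le\sqrt\delta$, Lemma III.1 bounds the $i$th swing by $C\sqrt{rh_i}$. Then $\Delta\le C\sqrt{rKT}$, so $K\ge\kappa/r$.

If $r>\sqrt\delta$, we use the zigzag $Z$. Suppose that $v_1$ changes by $6\delta(2n+2)$ on one arc. It then passes, in order, through $2n+2$ consecutive points of $v_0+6\delta\mathbb Z$. By (4), $v_2-3\delta$ alternates in sign at these times. This contradicts Lemma III.6. Together with (4), this shows that every arc has swing at most $C\delta$, so $K\ge\kappa/\sqrt\delta$.

In both cases, the first $q$ arcs are complete edges, for a deterministic integer $q\asymp1/\rho$. Put $h=T/q\asymp\rho\delta$ and $a=C\rho\sqrt\delta$. In both cases the $i$th swing is at most $a\lceil h_i/h\rceil$.

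**The probability.** Integrating (4) from $x_{\rm init}$ gives $|x_{1,j}|\le T^{j-1}$ and, for $k\ge2$, $|x_{k,j}|\le7\delta T^{j-1}$. Thus, on $[0,t_*]$,

$$s_h\le\Gamma:=\max\{q^{\underline\nu-2},\,7\delta q^{\nu-2}\}.$$

We have $a\le1\le\Gamma$. Since $(n-1)/2+S=(D-1)/2$, we also have $a^{n-1}h^S\Gamma\le C\Psi^+$. Lemma IV.1 bounds the probability of success by $(CN\Psi^+)^q$, which proves (a).

**Part (b).** Take $\mathcal M_{\rm free}=\mathcal M$ and $x_{\rm init}=0$. Apply $w=(1,0,\dots,0)$ for time $v_0$, and let the goal be the ball of radius $v_0/2$ about the endpoint. We may assume $r\le1$. By Lemmas III.1 and III.2(a), every out-neighbor of $0$ lies in $\operatorname{Box}(Cr,r)$, whose volume is at most $Cr^{\tilde D}$. ∎

The tunnel constrains velocities as well as positions. At small radii, one ordinary obstacle already has a similar effect.

**Theorem IV.3 (One Obstacle in Position Space).** *Consider the double integrator $\ddot p=u$ in $\mathbb R^d$, $d\ge2$. There is a problem in $\mathcal P_\delta$, whose only obstacle is a cube in position space, with the following property. If $r\le\kappa$ and*

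$$Nr^{3d-1}\delta^{(4d-1)/3}\le\kappa,$$

*then the roadmap reaches the goal with probability at most $\exp(-\kappa/r)$.*

*Proof.* Start at $p=0$ with velocity $v_0\mathbf e_1$, and put $T=(\delta^2/v_0)^{1/3}$. The obstacle is $\{|p-v_0T\mathbf e_1|<\delta\}$. The reference applies $u=48\delta T^{-2}\mathbf e_2$ for time $T/4$, applies the opposite input for time $T/4$, and then coasts until time $v_0$. It has moved sideways by $3\delta$ at time $T/2$, and its cost is at most $Cv_0\le\Lambda$. Let the goal be the ball of radius $v_0^2/2$ about its endpoint. The reference is then a $\delta$-clear solution.

Suppose that the velocity of a path stays within $\delta/(2T)$ of $v_0\mathbf e_1$ up to time $T$. Then the path does not reach the goal by time $T$, and at time $T$ it is inside the obstacle. Every solution therefore attains swing $\delta/(2T)$ at some first time $t_*\le T$.

As in the previous proof, the number $K$ of arcs in $[0,t_*]$ satisfies $\delta/(2T)\le C\sqrt{rKT}$, so $K\ge\kappa/r$. Apply Lemma IV.1 with $q\asymp1/r$, $h=T/q$, $a=Cr\sqrt T$ and $\Gamma=1$. ∎

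With the radius (1), this problem requires $\delta^{-d(4d-1)}$ samples, up to logarithms. The exponent is 14 in the plane and 33 in space.

## V. Uniform Probabilistic Exhaustivity

To match Theorem IV.2, we insert short pauses into a given trajectory and visit one sample during each pause. During a pause $w=0$, and the drift sweeps a box through the state space. The difficulty is that the swept volume can be small even when the drift is fast. We first show that this happens only briefly.

For $\lambda\in(0,1)$, call a state $x$ *degenerate* if $s(x)>\delta$ and

$$|x_{k,\nu_k-1}|<(\lambda\delta)^{\nu_k-2}s(x)\quad\text{for every }k\text{ with }\nu_k\ge2.$$

The degenerate states form an open set.

**Lemma V.1 (Drift through Degenerate States).** *If the norm and the total variation of a state trajectory are at most $V$, then*

$$\int_{\{t:\ x[t]\text{ degenerate}\}}s(x[t])\,dt\le C\lambda\delta V.$$

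*Proof.* We use the standard sublevel set estimate (see [14]). If $p\ge1$, $f\in C^p$, and $|f^{(p)}|\ge\xi>0$ on an interval, then the subset on which $|f|\le\eta$ has measure at most $C_p(\eta/\xi)^{1/p}$.

Fix $k$ and $j<\nu_k$. It suffices to treat the degenerate times at which $s(x)=|x_{k,j}|$. Put $f=x_{k,\nu_k-1}$, $p=\nu_k-1-j$ and $g=|f^{(p)}|=|x_{k,j}|$. At these times $|f|<(\lambda\delta)^pg$. This is impossible for $p=0$, so assume $p\ge1$.

For each $\xi\in2^{\mathbb Z}$ with $\xi\le V$, let $V_\xi=\int_{\{\xi/2<g<\xi\}}|\dot g|\,dt$. At most $1+V_\xi/\xi$ components of $\{g>\xi/2\}$ meet $\{g\ge\xi\}$, because between two of them $g$ falls from $\xi$ to $\xi/2$ and rises again. On each component, the set where $|f|\le2\xi(\lambda\delta)^p$ has measure at most $C\lambda\delta$.

The times with $\xi\le g<2\xi$ therefore contribute at most $C\lambda\delta(\xi+V_\xi)$. Sum over $\xi$, using $\sum_\xi V_\xi\le V$. ∎

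**Lemma V.2 (Target Sets).** *Let $\varepsilon>0$ and $r\in(0,\infty]$, and let $\pi$ be a $\delta$-clear solution of cost at most $\Lambda$. There are $K\le C_\varepsilon/b$ sets $Y_1,\dots,Y_K\subset\mathcal M_{\rm free}$, each of volume at least $\kappa_\varepsilon\theta$, with the following property. For $y_0=x_{\rm init}$ and every choice of $y_i\in Y_i$:*

1. *each $c^*[y_{i-1},y_i]$ is less than $r$, and their sum is at most $c[\pi]+\varepsilon$;*
2. *each $\pi^*[y_{i-1},y_i]$ stays within $\delta/2$ of $\pi$;*
3. *$y_K\in\mathcal M_{\rm goal}$.*

*Proof.* Replacing $r$ by $\rho$ changes neither $b$ nor $\theta$, so assume $r\le\sqrt\delta$. The parameter $\lambda$ will be a small constant depending on $\varepsilon$. Constants without a subscript do not depend on $\lambda$.

**Step 1: cutting the trajectory.** Let $x[t]$ and $w[t]$ be the state and input of $\pi$. Set $t_0=0$ and write $x_i=x[t_i]$. Given $t_{i-1}$, put

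$$\sigma_i=\max\{\delta,s(x_{i-1})\},\qquad E_i=\min\{r,\sqrt{\delta\sigma_i}\}.$$

Since $\delta\le\sigma_i\le C$, we have $b\le E_i\le\min\{r,\sigma_i\}$ and $E_i\ge\kappa r\sqrt{\sigma_i}$. Let $t_i$ be the first time at which the cost $e_i$ and the duration $g_i$ of the piece $[t_{i-1},t_i]$ attain equality in one of

$$e_i\le\lambda E_i,\qquad e_ig_i\le\lambda^2\delta^2.\tag{5}$$

Discard the final incomplete piece. Since $g_i\le e_i$, we get $g_i\le\lambda b\le e_i$, so there are $K\le\Lambda/(\lambda b)$ pieces. By Lemma III.1, every piece, including the discarded one, has diameter at most $C\lambda\delta$.

Define

$$h_i=\frac\lambda3\left(g_i+\frac{e_i\delta}{\sigma_i}\right),\qquad a_i=\sqrt{\lambda e_ih_i}.$$

From (5),

$$h_i\le\lambda b,\qquad h_i\le\lambda e_i,\qquad a_i\le\lambda\delta.$$

We also have

$$h_i\ge\kappa_\lambda\,r\delta/\sqrt{\sigma_i},\qquad a_i\ge\kappa_\lambda\,r\sqrt\delta.\tag{6}$$

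If $e_i=\lambda E_i$, this follows from the second term of $h_i$ and $E_i\ge\kappa r\sqrt{\sigma_i}$. If $e_ig_i=\lambda^2\delta^2$, then $g_i\ge\lambda\delta^{3/2}/\sqrt{\sigma_i}$ and $a_i^2\ge\lambda^4\delta^2/3$, and (6) follows from $r\le\sqrt\delta$.

**Step 2: inserting pauses.** Construct a trajectory $\tilde x$ from $x_{\rm init}$ in $K$ stages. Stage $i$ has three phases.

- *Drive.* Apply $(1-\lambda)^{-1}w[t_{i-1}+t/(1-\lambda)]$ for $0\le t\le(1-\lambda)g_i$.
- *Wait.* Apply $w=0$ until the state is not degenerate or time $3\lambda b$ has passed. Let $\omega_i\ge0$ be the time taken.
- *Coast.* Apply $w=0$ for time $3h_i$.

The stage lasts $g_i+p_i\le5\lambda b$, where $p_i=\omega_i+\lambda e_i\delta/\sigma_i$ is the delay. The coordinates $v$ traverse the same curve as on the $i$th piece of $\pi$. In particular, the swing of the stage is at most $C\lambda\delta$. We claim that

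$$\sum_i\sigma_ip_i\le C\lambda\delta,\qquad\text{and stage }i\text{ stays within }C\lambda\delta\text{ of }x_{i-1}.\tag{7}$$

Let $d_l$ be the state at the end of stage $l$ minus $x_l$, with $d_0=0$. Assume inductively that $|d_l|\le\delta/4$ for $l<i$ and that $\sum_{l<i}p_l\le1$.

By Lemma III.2(a), each stage $l\le i$ stays within $C\lambda\delta$ of its own start, and hence within $\delta/2$ of $x_{l-1}$. These stages lie in a fixed bounded set and together last at most $\Lambda+2$. The variation of $v$ along them is at most $\int|w|\,dt\le C$, so their total variation is at most $C$.

During the wait in stage $l$ we have $s(\tilde x)>\delta$. Since $s$ is 1-Lipschitz, this gives $\sigma_l\le2s(\tilde x)$. Lemma V.1 now yields $\sum_{l\le i}\sigma_l\omega_l\le C\lambda\delta$. As $\sum_le_l\le\Lambda$ and $\sigma_l\ge\delta$,

$$\sum_{l\le i}\sigma_lp_l\le C\lambda\delta,\qquad\sum_{l\le i}p_l\le C\lambda.\tag{8}$$

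Next, apply Lemma III.2(a) to piece $l$ and to stage $l$, and subtract:

$$d_l=e^{J(g_l+p_l)}d_{l-1}+e^{Jg_l}\left(e^{Jp_l}-I\right)x_{l-1}+z_l,\qquad z_l\in\operatorname{Box}(C\lambda\delta,\,g_l+p_l).$$

The $v$-coordinates of $z_l$ vanish, so $|z_l|\le C\lambda\delta(g_l+p_l)$. The middle term has norm at most $C\sigma_lp_l$. Hence

$$|d_l|\le\exp(g_l+p_l)\,|d_{l-1}|+C(\sigma_lp_l+\lambda\delta g_l).$$

Iterating and using (8) gives $|d_i|\le C\lambda\delta$, with $C$ independent of $i$. For small $\lambda$, this closes the induction and proves (7).

**Step 3: the targets.** Choose a *window* in stage $i$ as follows. If $\omega_i=3\lambda b$, use the wait and put $(a,h)=(\lambda b,\lambda b)$. Otherwise use the coast and put $(a,h)=(a_i,h_i)$. In both cases the window lasts $3h$. Let $\xi$ be its initial state, and define

$$Y_i=W_1(\xi,a,h).$$

By (7), $Y_i$ lies within $C\lambda\delta$ of $x_{i-1}$, so $Y_i\subset\mathcal M_{\rm free}$. We bound its volume with Lemma III.3, noting that $b^{\tilde D}\ge\theta$.

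If the window is the wait, then $\mu[Y_i]\ge\kappa_\lambda b^{\tilde D}$. If it is the coast and $s(\xi)\le\delta$, then $\sigma_i\le2\delta$. Since $e_i\ge\lambda b$, we get $a_i,h_i\ge\kappa_\lambda b$, and the same bound follows.

In the remaining case, $s(\xi)>\delta$ and $\xi$ is not degenerate. Some $k$ with $\nu_k\ge\underline\nu$ then has $|\xi_{k,\nu_k-1}|\ge(\lambda\delta)^{\nu_k-2}s(\xi)$. Since $h\le\lambda\delta$ and $s(\xi)\ge\sigma_i/2$,

$$s_h(\xi)\ge\tfrac12\sigma_i(\lambda\delta/h)^{\underline\nu-2}.$$

By (6) and $S\ge\underline\nu$,

$$\mu[Y_i]\ \ge\ \kappa_\lambda\,a_i^{n-1}h_i^{S+2-\underline\nu}\,\sigma_i\,\delta^{\underline\nu-2}\ \ge\ \kappa_\lambda\Psi\,\sigma_i^{-(S-\underline\nu)/2}\ \ge\ \kappa_\lambda\Psi.$$

**Step 4: the cost.** Let $y_i\in Y_i$. Then $y_i=e^{Jt}\xi+z$ for some $t\in[h,2h]$ and $z\in\operatorname{Box}(a,h)$. On the part $[t-h,t+h]$ of the window, add to $\tilde x$ the excursion from $0$ to $z$ and back given by Lemma III.2(b). By linearity, we obtain a trajectory $\hat x$ that passes through $y_0,\dots,y_K$ in order. Its $i$th stage still stays within $C\lambda\delta$ of $x_{i-1}$.

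At corresponding times of the drive phase and of $\pi$, the controls $u$ differ by at most $C\lambda(1+|w|)$. By (2), the drive phase costs at most $(1+C\lambda)e_i$. The other two phases cost at most

$$C(\omega_i+h_i+a^2/h)\le C(\omega_i+\lambda e_i).$$

By (8), the total cost of $\hat x$ is at most $c[\pi]+C\lambda$, which is at most $c[\pi]+\varepsilon$ for small $\lambda$. Stage $i$ alone costs at most $C\lambda E_i$.

**Step 5: the optimal connections.** The part of $\hat x$ from $y_{i-1}$ to $y_i$ lies in stages $i-1$ and $i$, or in stage 1 if $i=1$. Its duration and swing are at most $C\lambda\delta$. We have $\sigma_{i-1}\le2\sigma_i$ and $\sigma_i\le2\max\{\delta,s(y_{i-1})\}$, so its cost is at most

$$C\lambda\min\left\{r,\ \max\{\delta,s(y_{i-1})\}\right\}.$$

The optimal connection costs no more, which proves property 1.

The optimal connection also stays within $C\lambda\delta$ of $y_{i-1}$. This follows from Lemma III.1 if $s(y_{i-1})\le\delta$, and from Lemma III.4 otherwise. Property 2 follows. Finally, $y_K$ is within $C\lambda\delta$ of the endpoint of $\pi$, which gives property 3. ∎

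**Theorem V.3 (Uniform Probabilistic Exhaustivity).** *Let $\varepsilon>0$ and $r\in(0,\infty]$, and let $\pi$ be a $\delta$-clear solution of cost at most $\Lambda$. With probability at least*

$$1-C_\varepsilon b^{-1}\exp(-\kappa_\varepsilon N\theta),$$

*the roadmap contains a path to the goal that costs at most $c[\pi]+\varepsilon$ and stays within $\delta/2$ of $\pi$.*

*Proof.* The targets of Lemma V.2 do not depend on the samples. The probability that $Y_i$ contains no sample is at most $\exp(-N\mu[Y_i]/\mu[\mathcal M])$. Take a union bound. ∎

## VI. Sample Complexity of DPRM\* and DFMT\*

**Theorem VI.1 (DPRM\* Sample Complexity).** *(a) If $\rho^{\nu-\underline\nu}\ge\delta$, which holds for every $r$ when $\nu=\underline\nu$, then*

$$\kappa\,\theta^{-1}\le N^*(\delta,r)\le C\,\theta^{-1}\log(1/b).$$

*(b) If $\nu\le\underline\nu+2$, then*

$$\kappa\,\delta^{-\alpha}\le\min_{0<r\le\infty}N^*(\delta,r)\le N^*(\delta,\sqrt\delta)\le C\,\delta^{-\alpha}\log(1/\delta).$$

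*Proof.* In (a) we have $\Psi^+=\Psi$, so Theorems IV.2 and V.3 give the two bounds. The roadmap grows with $r$, so (b) follows from (a) at $r=\infty$ and $r=\sqrt\delta$. In both cases $\theta=\delta^\alpha$. ∎

DFMT\* [1, Alg. 1] grows a tree from $x_{\rm init}$ and maintains a wavefront $\mathcal H$, initially $\{x_{\rm init}\}$. Each iteration takes the vertex $z\in\mathcal H$ of least tree cost, and stops if $z$ is in the goal. Otherwise it examines every vertex $x$ outside the tree with $c^*[z,x]<r$. Among the $y\in\mathcal H$ with $c^*[y,x]<r$, it selects one minimizing $\mathrm{Cost}[y]+c^*[y,x]$, and it attaches $x$ if that connection is collision-free. The new vertices then enter $\mathcal H$, and $z$ leaves. The algorithm fails if $\mathcal H$ becomes empty.

The next lemma is the directed form of [12, Lemma 4.2].

**Lemma VI.2 (Recovery by DFMT\*).** *Let $r\le\kappa\delta$. If a roadmap path to the goal stays within $\delta/2$ of a $\delta$-clear solution, then DFMT\* returns a solution that costs no more than this path.*

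*Proof.* We may take the path to be simple, with vertices $y_0,\dots,y_K$. Let $\ell_i$ be its cost up to $y_i$. By Lemma III.1, every connection of cost below $r$ that ends at some $y_i$ is collision-free. Thus $y_i$ is attached the first time it is examined.

Suppose that $y_i$ is outside the tree at the start of an iteration. Let $j<i$ be the largest index with $y_j$ in the tree. Then $y_j\in\mathcal H$, since expanding $y_j$ would have attached $y_{j+1}$.

We show by induction on the iterations that every attached $y_i$ has $\mathrm{Cost}[y_i]\le\ell_i$. Suppose that $y_i$ is attached in the current iteration. If $c^*[y_j,y_i]<r$, then $y_j$ is a candidate parent. Otherwise $\mathrm{Cost}[y_i]\le\mathrm{Cost}[z]+r\le\mathrm{Cost}[y_j]+r$. In both cases,

$$\mathrm{Cost}[y_i]\le\ell_j+c^*[y_j,y_i]\le\ell_i,$$

by the triangle inequality.

Goal vertices are never expanded. Hence, until the algorithm stops, $\mathcal H$ contains some $y_j$, whose cost is at most $\ell_K$. The algorithm therefore cannot fail, and the cost it returns is at most $\ell_K$. ∎

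**Theorem VI.3 (The Prescribed Radius).** *Run DPRM\* or DFMT\* with $N\ge3$ samples and the radius (1).*

*(a) For every $\gamma>0$, if $N\log^{\tilde D}N\le\kappa_\gamma\delta^{-\beta}$, then both planners fail on the problem of Theorem IV.2(a) with probability at least $1-\exp(-\kappa/\sqrt\delta)$.*

*(b) Let $\varepsilon>0$. Suppose that $\nu=\underline\nu$, $\gamma\ge C_\varepsilon$, and $N/\log N\ge\gamma^{\tilde D}\delta^{-\beta}$. On any problem with a $\delta$-clear solution $\pi$ of cost at most $\Lambda$, both planners return a solution of cost at most $c[\pi]+\varepsilon$ with probability at least $1-1/N$.*

*Proof.* For (a), note that $\Psi^+\le r_N^{\tilde D+1-\nu}\delta^{(D-1)/2}$. Therefore

$$N\Psi^+\le C_\gamma\left(N\delta^\beta\log^{\tilde D}N\right)^{(\nu-1)/\tilde D},$$

and Theorem IV.2(a) applies.

In (b), the hypothesis gives $r_N^{\nu-1}\le\delta^{(D-1)/2}$. Since $D\ge\nu^2$, it follows that $r_N\le\delta^{3/2}\le\kappa\delta$. Hence $\rho=b=r_N$ and $\theta=r_N^{\tilde D}$. By Theorem V.3 and Lemma VI.2, the failure probability is at most $C_\varepsilon r_N^{-1}N^{-\kappa_\varepsilon\gamma^{\tilde D}}$. This is at most $1/N$ for large $\gamma$. ∎

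## VII. Discussion and Conclusions

These results do not contradict asymptotic optimality on a fixed problem. They show that the resolution $N^{-1/\tilde D}$ of [1] does not hold uniformly over problems of bounded cost. For the systems considered here with $\nu=\underline\nu$, and up to logarithms, the radius (1) with large $\gamma$ guarantees clearance $N^{-1/\beta}$ and no less. A larger radius improves this to $N^{-1/\alpha}$ for DPRM\*, and even the complete roadmap does no better. For the $d$-dimensional double integrator, $d\ge2$, the improvement is from $\beta=3d(4d-1)/2$, quadratic in $d$, to $\alpha=7d/2-1$.

Several questions remain open. Logarithmic factors separate our bounds, and a polynomial gap remains when $\rho^{\nu-\underline\nu}<\delta$. Our upper bound for DFMT\* requires $r\le\kappa\delta$, so we do not know whether lazy collision checking can attain the exponent $\alpha$. The zigzag tunnel needs two inputs, and the lower bounds concern independent uniform samples rather than designed or adaptive ones. Finally, the hard problems use controls of size $\delta^{-1/2}$ and $\delta^{-1/3}$. The LQDMP permits these, but a fixed actuator limit would exclude them and would need a separate analysis.
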